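# Limits of Reweighted Belief Propagation for Distributed Likelihood Fusion over Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every message is delivered, uniformly reweighted belief propagation solves the likelihood fusion problem on a connected $k$-regular graph for every reweighting $\rho\in(0,2/k)$. We bound how much of this interval survives worst-case message losses, with no delays and with every link used infinitely often in both directions. Let the graph have degree $k\ge3$, $N$ nodes and diameter $D$. Without damping, nothing survives if $k\ge7$ or $N>300(D+1)$: for every $\rho$ in the interval, an eventually periodic pattern of link failures makes the beliefs diverge exponentially. If messages are delivered one at a time, the largest safe $\rho$ lies between constant multiples of $1/(kN)$ and $D/(kN)$. For arbitrary losses and damping step $\alpha$, both bounds are multiplied by $1-\alpha$, provided $N\ge600(D+1)$. The results also apply to distributed averaging by the relaxed ADMM.

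## I. Introduction

Belief propagation (BP) [1] computes marginals by exchanging messages between neighbors, which makes it a natural tool for inference in networks. In distributed likelihood fusion, the nodes observe a common variable independently, and each needs the joint likelihood. Lindberg, Hendrickx and Wymeersch [2] showed that uniformly reweighted BP [3] becomes a linear iteration for this problem, called uniformly reweighted BP consensus (URW-BPC). On a connected $k$-regular graph it converges exactly when $\rho\in(0,2/k)$, and with the best $\rho$ it outperforms Metropolis consensus on large random regular graphs. A related acceleration appears in [4]. Both analyses assume that every message arrives. Metropolis consensus, however, tolerates any pattern of link failures in which every link works infinitely often [5]. We ask whether the theorem of [2] can be strengthened in the same way.

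Earlier work on this question falls into two groups. In the first, the schedule is random or is chosen by the designer. On regular graphs, URW-BPC coincides with the relaxed alternating direction method of multipliers (ADMM) of [6], whose undamped case is the primal-dual method of multipliers [7]. With damping, this method converges almost surely for every penalty when losses are independent over time [6]. Convex variants of BP converge under suitable update orders [8], [9].

In the second group, the schedule is deterministic and outside the designer's control. Convergence results exist for other algorithms, including consensus propagation [10], robust push-sum [11] and a combination of the ADMM with gradient steps [12]. The closest negative result is that of Chazan and Miranker [13]: a linear iteration can fail under delays if the entrywise absolute value of its matrix has spectral radius at least one. For URW-BPC this radius is $1+(k-2)\rho$. Their counterexample uses outdated values, and our Theorem 1 shows that their criterion does not decide the case without delays.

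Our contributions are as follows.

1. We prove convergence on any connected graph of maximum degree $k$ when $\rho$ is below an explicit multiple of $1/(kN)$, provided the updates are damped or serial.
2. On regular graphs of degree $k\ge3$, we show that the serial bound is tight up to a factor $O(D)$. The same holds for the damped bound, including its dependence on the damping, when $N\ge600(D+1)$.
3. For the undamped algorithm of [2], we show that no $\rho$ is safe against link failures if $k\ge7$, or if $k\ge3$ and $N>300(D+1)$.

Both directions use the sum of pairwise distances between values. Lyapunov functions of this kind, linear in the sorted values, are known for consensus with positive weights [14]. Here the links carry negative weights. Our counterexample imitates a regenerative heat exchanger. Moving mass by a chosen sequence of local averages is also the subject of [15].

Section II states the problem and Section III the algorithms. Section IV gives general conditions for convergence and divergence, which Section V applies to regular graphs. Section VI discusses examples, and Section VII concludes.

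### Notation

Boldface letters denote vectors and matrices, and calligraphic letters denote sets and graphs. The all-one vector is $\mathbf 1$, and $t_+=\max\{t,0\}$. A *link* $\{i,j\}$ consists of the two *arcs* $(i,j)$ and $(j,i)$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge3$ nodes, maximum degree $k$ and diameter $D$. Node $i$ has neighbor set $\mathcal N_i$ and holds a log-likelihood ratio $h_i$ between two values of the unknown variable. The goal is for every node to compute a known multiple of $\sum_ih_i$.

A *schedule* is a sequence of arc sets $\mathcal S_1,\mathcal S_2,\dots$, where $\mathcal S_\ell$ lists the messages delivered at iteration $\ell$. It is *fair* if every arc occurs infinitely often. We consider three classes.

1. *Arbitrary schedules:* the sets are unrestricted, which models packet loss.
2. *Symmetric schedules:* each set is a union of links, which models link failure.
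3. *Serial schedules:* each set is a single arc, which models sequential BP.

## III. Two Equivalent Algorithms

### A. URW-BPC with Lost Messages

Throughout, $\rho\in(0,2/k)$, $\alpha\in(0,1]$ and $w=1-\rho$. Node $j$ stores a log-message $m_{ij}$, initially zero, for each neighbor $i$. The beliefs and updates are

$$x_i=h_i+\rho\sum_{j\in\mathcal N_i}m_{ji},\qquad m_{ij}\leftarrow(1-\alpha)m_{ij}+\alpha(x_i-m_{ji}),\quad (i,j)\in\mathcal S_\ell. \tag{1}$$

Updates within an iteration are simultaneous, and a lost message leaves the stored value unchanged. With $\alpha=1$ and no losses, this is the algorithm of [2, Appendix A].

For a link $e=\{i,j\}$, define its *value* $y_e=m_{ij}+m_{ji}$ and the *residual* $r_{ij}=x_i-y_e$. The *state* is $\boldsymbol\xi=(\mathbf x,\mathbf y)$. An *increment* $\delta$ on $(i,j)$ is the change

$$y_e\leftarrow y_e+\delta,\qquad x_j\leftarrow x_j+\rho\delta. \tag{2}$$

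An iteration applies the increments $\alpha r_{ij}$ on all arcs of $\mathcal S_\ell$, so it is linear in the state. It preserves

$$\sum_ix_i-\rho\sum_ey_e=\sum_ih_i. \tag{3}$$

We therefore assign *mass* $1$ to each node and mass $-\rho$ to each link. All residuals vanish exactly when the state is constant, and by (3) the constant is

$$\bar x=\frac{\sum_ih_i}{N-\rho|\mathcal E|}.$$

We call $\rho$ *safe* for a class if all beliefs converge to $\bar x$ for every $\mathbf h$ and every fair schedule in the class. We call $\rho$ *unstable* for a class if the class contains a fair, eventually periodic schedule under which

$$\limsup_{\ell\to\infty}\|\mathbf x^{(\ell)}\|^{1/\ell}>1$$

for all $\mathbf h$ outside a proper subspace.

### B. Relaxed ADMM

Let $\mathcal G$ be $k$-regular, with local costs $\frac12(t-a_i)^2$ and penalty $c>0$. The relaxed ADMM [6, Eq. (13)] reads

$$t_i=\frac{a_i+\sum_jz_{ij}}{1+ck},\qquad z_{ij}\leftarrow(1-\alpha)z_{ij}+\alpha(2ct_j-z_{ji}).$$

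This is (1) with $m_{ji}=z_{ij}$, $x_i=2ct_i$, $h_i=\rho a_i$ and $\rho=2c/(1+ck)$. Positive penalties thus correspond exactly to $\rho\in(0,2/k)$. The classical ADMM has $\alpha=1/2$.

## IV. General Convergence Results for URW-BPC

### A. A Condition for Convergence

Let $\omega_u$ be the mass of a node or link $u$, and define

$$\Gamma=\sum_{\{u,v\}\subset\mathcal V\cup\mathcal E}\omega_u\omega_v|\xi_u-\xi_v|. \tag{4}$$

For small $\rho$, a single update lowers $\Gamma$ unless the link value is stale, meaning that it lies outside the interval between the beliefs at its ends. Charging for staleness gives the following result.

**Theorem 1.** *If $\rho\le(1-\alpha)/(24kN)$, then $\rho$ is safe for arbitrary schedules. If $\rho\le1/(24kN)$, then for every $\alpha\in(0,1]$ it is safe for schedules that never use both arcs of a link in one iteration, and in particular for serial schedules.*

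*Proof:* See Appendix A. ∎

### B. Conditions for Divergence

A linear map on states is *available* in one of the three classes if it is a limit of products of iterations of that class. Products and limits of available maps are available. For example, an undamped update of one arc is available serially, since each damped repetition multiplies the arc's residual by $1-\alpha$.

The first lemma lets us disregard fairness and initialization.

**Lemma 2.** *Suppose that some sequence of maps, drawn from a finite set of maps available in a class, makes some state grow exponentially. Then $\rho$ is unstable for that class.*

*Proof:* See Appendix B-A. ∎

To *settle* a subtree of $\mathcal G$ is to replace all its node and link values by their mass-weighted average, leaving every other value unchanged.

**Lemma 3.** *Settling a subtree is available in each of the three classes.*

*Proof:* See Appendix B-B. ∎

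Fix a subtree $\mathcal T$ of $\mathcal G$ and a subtree $\mathcal B$ of $\mathcal T$ with $b$ nodes, called the *core*. The other $n\ge1$ nodes of $\mathcal T$ are *cells*. Suppose that each cell $u$ is within distance $d$ of the core in $\mathcal T$, and let $e(u)$ be its link toward the core. Put

$$M=\rho+wb,\qquad \Lambda=\bigl(M+w(d-1)\bigr)(M+wd).$$

A state is *aligned* if all node and link values of the core equal one number $a$, and $y_{e(u)}=x_u$ for every cell. The core then acts as a point of mass $M$, and each cell with its link acts as a point of mass $w$. The restriction of (4) to $\mathcal T$ becomes

$$\Gamma_{\mathcal T}=Mw\sum_u|x_u-a|+w^2\sum_{\{u,v\}}|x_u-x_v|,$$

where the sums run over cells.

Contract the core to a root and fix a depth-first tour of $\mathcal T$. Let it enter the cells in the order $u_1,\dots,u_n$ and finish them in the order $v_1,\dots,v_n$. An aligned state is *low* if $a\le x_{u_1}\le\dots\le x_{u_n}$, and *high* if $x_{v_1}\le\dots\le x_{v_n}\le a$.

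**Lemma 4.** *In each class there are two available maps, called sweeps, that change values only on $\mathcal T$. One takes low states to high states and raises $a$. The other takes high states to low states and lowers $a$. If a sweep moves $a$ by a distance $s$, it lowers $\Gamma_{\mathcal T}$ by at most $\Lambda s$. Moreover, $s\ge c_0\Gamma_{\mathcal T}$, where $\Gamma_{\mathcal T}$ is taken before the sweep and $c_0>0$ is independent of the state.*

*Proof:* See Appendix B-C. ∎

The cost $\Lambda s$ does not depend on the number of cells. A link left idle during a sweep becomes stale, and updating it afterward can push the core away from all $n$ cells at once. When $n$ is large, this gain exceeds the cost.

**Proposition 5.**

*(i) Suppose a link outside $\mathcal T$ joins two core nodes. If $\rho wn>\Lambda$, then $\rho$ is unstable for symmetric schedules.*

*For the remaining parts, suppose that $p\ge1$ distinct nodes outside $\mathcal T$ each have a neighbor in the core, that $w'=1-\rho p/M\ge0$, and that*

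$$\rho pw^2n>\Lambda\tau. \tag{5}$$

*(ii) If (5) holds with $\tau=1+ww'$, then $\rho$ is unstable for serial schedules.*

*(iii) If (5) holds with $\tau=4(1-\alpha)/\alpha^2+1-ww'$, then $\rho$ is unstable for arbitrary schedules. If also $\alpha=1$, it is unstable for symmetric schedules.*

*Proof:* See Appendix B-D. ∎

## V. Divergence on Regular Graphs

In this section $\mathcal G$ is $k$-regular with $k\ge3$, so $w>1-2/k\ge1/3$. Write $\gamma=N/(D+1)$.

**Lemma 6.** *If $\gamma\ge2$, then $\mathcal T$, $\mathcal B$ and the $p$ nodes of Proposition 5 can be chosen so that $w'\ge0$, $b/p\le27/k$ and $b/M\le3$, and so that (5) holds whenever*

$$\gamma>\frac{25b\tau}{\rho p}. \tag{6}$$

*Proof:* See Appendix C. ∎

### A. Undamped Updates

For $\alpha=1$, the number $\tau$ in Proposition 5(iii) is proportional to $\rho$. Both sides of (5) then shrink together as $\rho$ decreases.

**Theorem 7.** *Let $\alpha=1$, and suppose that $k\ge7$ or $N>300(D+1)$. Then every $\rho\in(0,2/k)$ is unstable for symmetric schedules.*

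*Proof:* We apply Proposition 5(iii). If $k\ge7$, take one node as the core and $n=k-1$ of its neighbors as cells. The last neighbor gives $p=1$. Then $M=1$, $w'=w$, $\Lambda=1+w$ and $\tau=\rho(1+w)$. Condition (5) becomes $k-1>(1+1/w)^2$. It holds because $1/w<7/5$ and $(12/5)^2<6$.

If $\gamma>300$, use Lemma 6. Since

$$1-ww'\le\rho+\rho p/M, \tag{7}$$

the right side of (6) is at most $25(b/p+b/M)\le300$. ∎

Outside $(0,2/k)$ the iteration already fails without losses [2, Theorem 7]. On these graphs, therefore, no choice of $\rho$ gives the algorithm of [2] the robustness of Metropolis consensus.

### B. Damped and Serial Updates

**Theorem 8.** *Let $\alpha\in(0,1]$ and $\rho\in(0,2/k)$. Then $\rho$ is unstable*

*(i) for serial schedules if $\rho k\gamma>1350$;*

*(ii) for arbitrary schedules if $\rho k(\gamma-300)>10800(1-\alpha)$;*

*(iii) for symmetric schedules if $\rho(N-2D-1)>9(D+1)^2$.*

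*Proof:* The hypotheses of (i) and (ii) each imply $\gamma>300$, so Lemma 6 applies.

For (i), use Proposition 5(ii). Since $\tau\le2$, the right side of (6) is at most $1350/(\rho k)$.

For (ii), the case $\alpha<1/2$ follows from (i). If $\alpha\ge1/2$, use Proposition 5(iii). By (7), $\tau\le16(1-\alpha)+\rho+\rho p/M$. The right side of (6) is thus at most $10800(1-\alpha)/(\rho k)+300$.

For (iii), a shortest cycle has $b\le2D+1$ nodes. Delete one of its links to obtain the core, and attach all other nodes by breadth-first search. Then $n\ge N-2D-1$ and $d\le D$. Since $\rho/w<2$, we have $\Lambda\le w^2(b+d+2)^2\le9w^2(D+1)^2$. Proposition 5(i) applies. ∎

Let $\rho_{\rm ser}$ and $\rho_{\rm arb}$ be the suprema of the safe values for serial and arbitrary schedules, taken as zero if there are none. Theorems 1 and 8 give the following bounds.

**Corollary 9.** *For every connected $k$-regular graph with $k\ge3$ and every $\alpha\in(0,1]$,*

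$$\frac1{24kN}\le\rho_{\rm ser}\le\frac{1350(D+1)}{kN}.$$

*If $N\ge600(D+1)$, then also*

$$\frac{1-\alpha}{24kN}\le\rho_{\rm arb}\le\frac{21600(1-\alpha)(D+1)}{kN}.$$

The bounds match up to constants on graphs of bounded diameter. On large complete graphs, $\rho_{\rm ser}=\Theta(N^{-2})$ and $\rho_{\rm arb}=\Theta((1-\alpha)N^{-2})$.

### C. Limit Results for Random Regular Graphs

Fix $k\ge3$ and $\alpha$. With probability tending to one as $N\to\infty$, a random $k$-regular graph is connected and has $D=O(\log N)$ [16]. On such graphs:

- For serial schedules, the largest safe $\rho$ is $\Omega(1/N)$ and $O(\log N/N)$. If $\alpha<1$, the same holds for arbitrary schedules.
- For symmetric schedules and $\alpha<1$, it is $\Omega(1/N)$ and $O(\log^2N/N)$.
- For symmetric schedules and $\alpha=1$, no $\rho$ is safe.

By Section III-B, the relaxed ADMM with any fixed penalty and relaxation diverges under some fair pattern of link failures on almost all large $k$-regular graphs.

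Safety also has a cost when no message is lost. Each adjacency eigenvalue $\mu<k$ gives the undamped iteration two eigenvalues, the roots of $\lambda^2-\mu\rho\lambda+\rho k-1$ [2, Appendix C]. If $\rho k\le1$, this polynomial is nonpositive at $1-\rho k$ and positive at $1$, so it has a root $\lambda\in[1-\rho k,1)$. Damping replaces this root by $1-\alpha+\alpha\lambda\ge\lambda$.

Any $\rho$ that is safe for serial schedules therefore has loss-free convergence factor at least $1-O(\log N/N)$. In comparison, the optimized factor of [2] tends to $1/\sqrt{k-1}$.

## VI. Examples and Discussion

For $\alpha=1$ and $k\ge7$, the growth comes from a simple pattern. Choose a node and number its links $1,\dots,k$. Activate links $1,\dots,k-1$ one after another, each for many iterations, and then activate link $k$ once. Repeat with the first $k-1$ links in reverse order, and continue alternating. Lemma 2 inserts the updates needed for fairness.

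Proposition 5 can be much stronger than the constants of Section V suggest. Consider a 4-regular graph of girth at least 7. Take a one-node core, $p=1$, $d=3$ and $n=3+9+27=39$. For $\alpha=1$, condition (5) reads

$$n>w^{-2}+6w^{-1}+11+6w.$$

The right side is convex and at most $30$ on $[1/2,1]$. Hence every $\rho\in(0,1/2)$ is unstable under link failures.

The assumption $k\ge3$ is needed. On a cycle, the absolute values of the message coefficients in (1) sum to one. The maximum distance of the messages from a fixed point therefore never increases.

Our schedules are adversarial, and we do not bound their periods. They are consistent with almost sure convergence under independent losses [6]. The results concern rule (1), and do not cover protocols that wait for retransmissions.

## VII. Conclusion

We studied URW-BPC under worst-case message losses without delays. On regular graphs with $k\ge7$, or with $k\ge3$ and $N>300(D+1)$, the undamped algorithm has no safe reweighting. Damping or serial updates restore a safe range, but on random regular graphs of fixed degree it shrinks as $N^{-1+o(1)}$, and the speed advantage of the optimized reweighting is lost.

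A factor of order $D$ remains between the bounds of Corollary 9. Closing it is open, as is the undamped case for the remaining regular graphs of degree three to six.

## Appendix A: Proof of Theorem 1

Put $\eta=1-\alpha$ in the first case and $\eta=1$ in the second, so that $\rho\le\eta/(24kN)$. Let $\sigma_e$ be the distance from $y_e$ to the interval between the beliefs at the ends of $e$. Define

$$V=\Gamma+\beta\sum_e\sigma_e,\qquad\beta=6\rho N/\eta.$$

Then $\beta k\le1/4$, $2\rho|\mathcal E|\le1/24$ and $\rho k\le1/48$.

*Lower bound.* Let $\Gamma_0$ be the part of (4) formed by pairs of nodes. For a node $u$ and a link $e=\{i,j\}$,

$$|x_u-y_e|\le|x_u-x_i|+|x_u-x_j|+\sigma_e.$$

Pairs of links contribute nonnegatively to (4). Hence $\Gamma\ge(1-2\rho k)\Gamma_0-\rho N\sum_e\sigma_e$, and $V\ge0$.

*One increment.* We claim that an increment $\delta$ on $(i,j)$ satisfies

$$\Delta\Gamma\le-\tfrac{23}{24}\rho|\delta|+2\rho Nt,\qquad t=\min\bigl\{|\delta|,\ (r_{ji}\operatorname{sgn}\delta)_+/w\bigr\}. \tag{8}$$

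By symmetry take $\delta>0$. Move $y_e$ at speed $1$ and $x_j$ at speed $\rho$ for time $\delta$. Except at finitely many times, each other node or link $u$ contributes

$$\rho\,\omega_u\bigl(\operatorname{sgn}(x_j-\xi_u)-\operatorname{sgn}(y_e-\xi_u)\bigr)$$

to the derivative of $\Gamma$. The pair $\{j,e\}$ contributes $-\rho w\operatorname{sgn}(y_e-x_j)$.

While $y_e>x_j$, the other nodes contribute nonpositively. The derivative is then at most $-\rho w+2\rho^2(|\mathcal E|-1)\le-\frac{23}{24}\rho$. While $y_e<x_j$, the other links contribute nonpositively, and the derivative is at most $\rho(2N-1)$. This second situation lasts for time $t$, which proves (8).

*One link.* Consider an iteration that uses only the link $e=\{i,j\}$, and write $r=r_{ij}$ and $r'=r_{ji}$. Let $\sigma_e'$ be computed from the new $y_e$ and the old beliefs. We claim that the numbers $t$ of its increments satisfy

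$$\sum t\le\frac3\eta(\sigma_e-\sigma_e'). \tag{9}$$

Suppose only $(i,j)$ is used. If $rr'\le0$, then $t=\sigma_e=\sigma_e'=0$. Otherwise we may take $r,r'>0$. Then $\sigma_e-\sigma_e'=\min\{\alpha r,r'\}$ and $t\le\min\{\alpha r,r'\}/w$, which gives (9).

Suppose both arcs are used, so that $\eta=1-\alpha$. Assume $|r|\ge|r'|$ and apply the increment on $(i,j)$ first. It changes $r_{ij}$ to $(1-\alpha)r$.

If $rr'\le0$, both numbers $t$ vanish. Also $\sigma_e=\sigma_e'=0$, because the displacement of $y_e$ from the old midpoint is multiplied by $1-2\alpha$.

Otherwise take $r\ge r'>0$. Then (9) follows from

$$\sum t\le\min\{\alpha r,r'\}/w+\alpha r'\le3\min\{\alpha r,r'\}$$

and

$$\sigma_e-\sigma_e'=\min\{\alpha(r+r'),(1-\alpha)(r+r'),r'\}\ge\eta\min\{\alpha r,r'\}.$$

The changes in the beliefs increase the total staleness by at most $k\rho\sum|\delta|$. Combining this with (8) and (9), a one-link iteration satisfies

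$$\Delta V\le-\rho\bigl(\tfrac{23}{24}-\beta k\bigr)\sum|\delta|\le-\tfrac{17}{24}\rho\sum|\delta|. \tag{10}$$

*A general iteration.* Any increment $\delta$ changes $V$ by at most

$$\bigl(2\rho(N+\rho|\mathcal E|)+\beta(1+\rho k)\bigr)|\delta|\le2\beta|\delta|.$$

Apply the prescribed increments $\delta_{ij}$ link by link, and put $Z=\sum|\delta_{ij}|$. For an active arc, let $\hat\delta_{ij}$ be $\alpha$ times its residual when its link is reached. Until then the link value is unchanged, and $x_i$ has moved by at most $\rho\sum_l|\delta_{li}|$. Thus $\sum|\delta_{ij}-\hat\delta_{ij}|\le\rho kZ$.

On each link, first apply the increments $\hat\delta$ and use (10). Then apply the corrections $\delta-\hat\delta$. This gives

$$\Delta V\le-\tfrac{17}{24}\rho(1-\rho k)Z+2\beta\rho kZ\le-\rho Z/6.$$

Since $V\ge0$, the increments are absolutely summable over time, and the state converges. By fairness all residuals vanish in the limit. By (3) the limit is $\bar x\mathbf 1$. ∎

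## Appendix B: Proofs Related to Section IV-B

### A. Proof of Lemma 2

Iterations fix $\mathbf 1$ and preserve the complementary subspace

$$\mathcal X=\Bigl\{\sum_ix_i=\rho\sum_ey_e\Bigr\}.$$

We regard them as matrices on the complexification of $\mathcal X$, and call their products *words*.

The Berger–Wang theorem [17] states that, for a finite set of matrices with $\operatorname{spr}$ denoting spectral radius,

$$\lim_t\max\|\mathbf A_1\cdots\mathbf A_t\|^{1/t}=\limsup_t\max\operatorname{spr}(\mathbf A_1\cdots\mathbf A_t)^{1/t}.$$

The hypothesis therefore gives an available map with spectral radius above one. By continuity, some word $\mathbf F$ has $\operatorname{spr}(\mathbf F)>1$.

*Irreducibility.* Let $\mathbf g_{ij}$ be the change of state caused by a unit increment on $(i,j)$. A functional that annihilates all these vectors is a multiple of the left side of (3), so they span $\mathcal X$. The residuals of $\mathbf g_{ij}$ are $-1$ on $(i,j)$, $-w$ on $(j,i)$, $\rho$ on $(j,l)$ for $l\ne i$, and zero elsewhere.

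Let $\mathcal Y\ne\{0\}$ be a common invariant subspace. It contains a vector with a nonzero residual, since $\mathcal X$ contains no nonzero constant state.

If the class contains the single arcs, subtracting that vector from its update shows that some $\mathbf g_{ij}$ lies in $\mathcal Y$. The same argument then gives $\mathbf g_{jl}\in\mathcal Y$ for every $l\in\mathcal N_j$. By connectivity, $\mathcal Y=\mathcal X$.

In the symmetric class, a one-link update instead gives a nonzero vector $s\mathbf g_{ij}+t\mathbf g_{ji}\in\mathcal Y$. Updating the same link again shows that $t\mathbf g_{ij}+s\mathbf g_{ji}\in\mathcal Y$, because $w\ne0$. Updating an adjacent link $\{j,l\}$ on these two vectors yields $\mathbf g_{jl}$, and updating it again yields $\mathbf g_{lj}$. The same applies to links at $i$. Since $\mathcal G$ is connected and has at least two links, again $\mathcal Y=\mathcal X$.

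Burnside's theorem [18] states that an irreducible algebra of complex matrices is the full matrix algebra. The words therefore span all matrices on $\mathcal X$.

*Fairness.* Call a word *complete* if it uses every arc. A one-arc or one-link iteration is nonzero, since it differs from the identity by rank at most two and $\dim\mathcal X\ge4$. For nonzero matrices $\mathbf R,\mathbf R'$, the spanning property gives a word $\mathbf C$ with $\mathbf{RCR}'\ne0$. By induction there is a nonzero complete word.

The span of the complete words is thus a nonzero two-sided ideal, and hence is the full matrix algebra.

Suppose every complete word had spectral radius at most one. Then $\operatorname{tr}(\mathbf R\mathbf F^t)$ would be bounded in $t$ for every complete $\mathbf R$, and by linearity for every matrix $\mathbf R$. This would make $\mathbf F^t$ bounded, a contradiction. Some complete word $\boldsymbol\Phi$ therefore has an eigenvalue $\lambda$ with $|\lambda|>1$.

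*Initialization.* Let $\mathbf f^{\mathsf T}$ be a corresponding left eigenvector. The initial error $(\mathbf h,\mathbf 0)-\bar x\mathbf 1$ lies in $\mathcal X$, is linear in $\mathbf h$, and is not identically zero. By the spanning property, there is a word $\mathbf C$ such that $\mathbf f^{\mathsf T}\mathbf C$ is nonzero on this error for all $\mathbf h$ outside a proper subspace.

Run $\mathbf C$ once and then repeat $\boldsymbol\Phi$. This schedule is fair, and the state grows exponentially. Each iteration increases $\|\mathbf y\|_\infty$ by at most $2\|\mathbf x\|_\infty$, so $\limsup\|\mathbf x^{(\ell)}\|^{1/\ell}>1$. ∎

### B. Proof of Lemma 3

All sums and degrees $d_i$ in this proof refer to the subtree. An undamped iteration on all its arcs maps its residual vector $\mathbf r$ to $\mathbf{Tr}$, where

$$(\mathbf{Tr})_{ij}=\rho s_i-r_{ji},\qquad s_i=\sum_lr_{li}.$$

Expanding the squares gives

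$$\|\mathbf{Tr}\|_2^2=\|\mathbf r\|_2^2-\sum_i\rho(2-\rho d_i)|s_i|^2.$$

Since $\rho d_i<2$, an eigenvector with $|\lambda|\ge1$ must have all $s_i=0$ and $\lambda r_{ij}=-r_{ji}$. Its support is then a nonempty union of links, which forms a forest. At a leaf of this forest $s_i\ne0$, a contradiction.

Thus $\mathbf T$ and $(1-\alpha)\mathbf I+\alpha\mathbf T$ have spectral radius below one. Repeating the symmetric iteration makes the residuals decay geometrically, so the values on the subtree converge to a constant. By (3), this constant is their mass-weighted average.

For the serial class, properly color the subtree with two colors. Undamped updates on the arcs leaving one color do not affect one another's residuals, so they can be performed serially. They leave those residuals equal to zero. After one such half-step, each alternating half-step therefore coincides with a full undamped iteration. The same limit follows. ∎

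### C. Proof of Lemma 4

Start from a low state and follow the tour. On entering a cell $u$, settle the core together with the path to $u$. The following invariant holds by induction:

- The core and the current path share the value $a$.
- The finished cells lie at or below $a$, sorted in finishing order.
- The cells not yet entered are unchanged and lie at or above $a$.

Alignment is preserved, so the final state is high.

Just before $u$ is entered, let the core and current path have mass $M'\le M+w(d-1)$, and put $g=x_u-a\ge0$. Settling raises $a$ by $wg/(M'+w)$.

Every other cell lies on one side of all the values being averaged, so its total contribution to $\Gamma_{\mathcal T}$ is unchanged. Hence $\Gamma_{\mathcal T}$ falls by exactly $M'wg$. This is $M'(M'+w)\le\Lambda$ times the rise of $a$, and summing gives the first bound.

Let $R$ be the initial range of values on $\mathcal T$. For $t\ge2$, the gap $g$ at $u_t$ is at least the initial difference $x_{u_t}-x_{u_{t-1}}$. The gaps therefore sum to at least $R$. Thus $s\ge wR/(M+wd)$, while initially $\Gamma_{\mathcal T}\le(M+wn)^2R$. This gives the second bound.

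For the other sweep, reverse the tour and negate all values. ∎

### D. Proof of Proposition 5

Let $\varepsilon=1$ in a high state and $\varepsilon=-1$ in a low state. Moving $a$ a distance $t$ in the direction $\varepsilon$ keeps the state high or low, respectively, and increases $\Gamma_{\mathcal T}$ by $Mwnt$.

*Part (i).* Let $y$ be the value of the extra link, put $W=\varepsilon(a-y)$, and assume $W\ge0$. Settling this link and then the core preserves $Ma-\rho y$ and multiplies $a-y$ by

$$\frac{\rho(2/M-1)}{2-\rho}.$$

This factor has modulus below one, since $M\ge1$. By repetition, the map that sets both $a$ and $y$ to $(Ma-\rho y)/(M-\rho)$ is available on aligned states. It increases $\Gamma_{\mathcal T}$ by at least $\rho wnW$.

Follow this map with a sweep, after which the new value of $W$ is $s\ge0$. Choose $\Lambda<\Lambda'<\rho wn$ and put $H=\Gamma_{\mathcal T}+\Lambda'W$. The two steps increase $H$ by at least

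$$(\rho wn-\Lambda')W+(\Lambda'-\Lambda)s.$$

By Lemma 4, this is at least a fixed positive multiple of $H$. Start from a low state with $W=0$ and $\Gamma_{\mathcal T}>0$. Then $H$ grows exponentially, and so does the state. Lemma 2 applies.

*Parts (ii) and (iii).* Choose one link to the core from each of the $p$ outside nodes. We treat these links identically, so the nodes keep a common value $z$ and the links keep a common value $y$.

An *inward step* of size $\delta$ applies the increment $\delta$ on the $p$ arcs into the core and then settles the core. It adds $\rho p\delta/M$ to $a$. An *outward step* applies the increment on the reverse arcs. By (2), their effects on $(z-y,\ a-y)$ are

$$\text{inward: }-(\delta,\ w'\delta),\qquad\text{outward: }-(w\delta,\ \delta). \tag{11}$$

Put $U=\varepsilon(z-y)$ and $W=\varepsilon(a-y)$. From a high or low state with $U\ge0$, perform the following *stroke*.

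1. In part (ii), take an inward step of size $\varepsilon U$ and then an outward step of size $\varepsilon(W-w'U)$. These are undamped serial updates. In part (iii), run one iteration on the $p$ links and settle the core. This gives an inward step of size $\alpha\varepsilon U$ and an outward step of size $\alpha\varepsilon W$.
2. If now $\varepsilon(z-y)>0$, take an undamped inward step of size $z-y$.
3. Sweep, which reverses $\varepsilon$.

Write $U^+$ and $W^+$ for the values after the stroke. Step 2 ensures $U^+\ge0$. By (11) and $w'\ge0$, it can only increase $U^+$ and $W^+$. Therefore

$$\begin{aligned}\text{(ii):}\quad&U^+\ge wW-ww'U,&&W^+\ge s,\\ \text{(iii):}\quad&U^+\ge\alpha wW-(1-\alpha)U,&&W^+\ge\alpha w'U-(1-\alpha)W+s.\end{aligned}$$

Let $\kappa=1$ in (ii) and $\kappa=\alpha$ in (iii), and define

$$Q=\frac{2-\kappa}{\kappa w}U+W.$$

In both cases, with the corresponding $\tau$, these inequalities give

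$$Q^+-Q\ge s-\frac{\kappa\tau}wU,\qquad\kappa wW\le U+U^+. \tag{12}$$

Every inward step moves $a$ in the direction $\varepsilon$. Steps 1 and 2 thus increase $\Gamma_{\mathcal T}$ by at least $\kappa\rho pwnU$.

By (5), choose $\Lambda'>\Lambda$ with $\rho pw^2n>\Lambda'\tau$, and put $H=\Gamma_{\mathcal T}+\Lambda'Q$. Lemma 4 and (12) give

$$H^+-H\ge(\Lambda'-\Lambda)s+\frac\kappa w\bigl(\rho pw^2n-\Lambda'\tau\bigr)U\ge c_1(\Gamma_{\mathcal T}+U)$$

for a constant $c_1>0$. Two successive strokes therefore increase $H$ by at least $c_1(\Gamma_{\mathcal T}+U+U^+)$. By the second inequality in (12), this is at least $c_2H$ for a constant $c_2>0$.

Start from a low state with $U=W=0$ and $\Gamma_{\mathcal T}>0$. Then $H$, and hence the state, grows exponentially. Each stroke is one of four available linear maps, determined by the direction of the sweep and by whether Step 2 is used. Lemma 2 applies.

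Finally, let $\alpha=1$ in part (iii). Without Step 2 we have $U^+=wW$ and $W^+=w'U+s$. Both quantities stay nonnegative, so Step 2 is never used. The remaining steps are available in the symmetric class. ∎

## Appendix C: Proof of Lemma 6

Let the core be a shortest path between two nodes at distance $D$, so that $b=D+1\ge2$. Let $q$ be the number of outside nodes adjacent to it.

An endpoint of the path has $k-1$ outside neighbors, so $q\ge2$. At least $(k-2)b$ links leave the path, and an outside node is adjacent to at most three of its nodes. Hence $q\ge(k-2)b/3$. Set

$$p=\lceil(k-2)b/9\rceil\le\lceil q/3\rceil\le q/2.$$

Breadth-first search from the core divides the other nodes into $q$ branches of depth at most $D$. Discard the $p$ smallest branches and use their first nodes as the $p$ outside nodes. The remaining branches and the core form $\mathcal T$, with $d=b-1$ and

$$n\ge(N-b)/2\ge\gamma b/4.$$

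Since $k-2\ge k/3$, we have $b/p\le27/k$. Since $M\ge wb$, we have $b/M\le3$. Moreover,

$$\rho p\le\rho+\frac{2(k-2)b}{9k}\le\rho+wb=M,$$

so $w'\ge0$. Finally, $\rho/w<2$ gives

$$\Lambda\le w^2(2b+1)^2\le\tfrac{25}4w^2b^2.$$

With these bounds on $n$ and $\Lambda$, (6) implies (5). ∎

## References

[1] F. R. Kschischang, B. J. Frey, and H.-A. Loeliger, "Factor graphs and the sum-product algorithm," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[2] C. Lindberg, J. M. Hendrickx, and H. Wymeersch, "Optimizing reweighted belief propagation for distributed likelihood fusion problems," arXiv:1801.09281, 2018.

[3] H. Wymeersch, F. Penna, and V. Savić, "Uniformly reweighted belief propagation for estimation and detection in wireless networks," *IEEE Trans. Wireless Commun.*, vol. 11, no. 4, 2012.

[4] P. Rebeschini and S. Tatikonda, "Accelerated consensus via min-sum splitting," arXiv:1706.03807, 2017.

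[5] L. Xiao, S. Boyd, and S. Lall, "Distributed average consensus with time-varying Metropolis weights," manuscript, 2006.

[6] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252, 2019.

[7] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv:1706.02654, 2017.

[8] T. Meltzer, A. Globerson, and Y. Weiss, "Convergent message passing algorithms: A unifying view," in *Proc. UAI*, 2009.

[9] T. Hazan and A. Shashua, "Norm-product belief propagation: Primal-dual message-passing for approximate inference," arXiv:0903.3127, 2009.

[10] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[11] L. Su, "On the convergence rate of average consensus and distributed optimization over unreliable networks," arXiv:1606.08904, 2016.

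[12] G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, "ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks," arXiv:2309.14142, 2023.

[13] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[14] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, no. 1, 2013.

[15] O. Häggström and T. Hirscher, "Water transport on infinite graphs," *Random Structures & Algorithms*, vol. 54, no. 3, 2019.

[16] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs," *Combinatorica*, vol. 2, 1982.

[17] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[18] V. Lomonosov and P. Rosenthal, "The simplest proof of Burnside's theorem on matrix algebras," *Linear Algebra Appl.*, vol. 383, 2004.
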